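# A critical propensity to collaborate in lattice prisoner's dilemmas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neighbours who revise their actions jointly, and only to their mutual benefit, can sustain cooperation in the prisoner's dilemma. In the donation game, any positive propensity to collaborate suffices once the benefit is large enough. We ask whether collaboration can instead produce a collective transition at a propensity strictly between zero and one. For coalitions of two on $\mathbb Z^d$, $d\ge2$, we prove that it does, for an explicit open set of prisoner's dilemmas. When collaboration is rare, cooperation dies out exponentially fast. When it is frequent, cooperation persists at positive density, and two adjacent cooperators have a positive chance of establishing it forever. On the line and the square lattice we determine, for all prisoner's dilemmas outside two hyperplanes of ties, whether the critical propensity is zero, one, or strictly in between. The last case occurs on the square lattice and never on the line. The dynamics is not monotone, and we do not determine the order of the transition or whether it is unique.

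## I. Introduction

Spatial structure is a standard explanation for cooperation among unrelated individuals [1,2]. Most spatial models let one individual change her action at a time. Under *collaboration*, neighbours may change together, provided that none loses and at least one gains [3–5]. Angus and Newton [6] found numerically that this supports cooperation on sparse networks.

Bairagya, Newton and Chakraborty [7] studied the mechanism for the donation game on a ring, using simulation and pair approximation. They reported phase transitions in the benefit $b$ and in the propensity to collaborate $p$, and argued that the phenomenon extends to other networks. Their transitions lie at $b=2c$, where $c$ is the cost and the local rule itself changes, and at the endpoints $p=0$ and $p=1$. In the donation game, what two defectors gain by cooperating does not depend on what their neighbours do. Cooperation therefore either appears spontaneously or does not appear at all.

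This leaves a basic question open. Can more frequent collaboration, with the game held fixed, carry a population across a critical point from extinction to self-sustaining cooperation? If so, in which prisoner's dilemmas? We answer both questions for the line and the square lattice, apart from payoff ties, and establish such a transition in every dimension $d\ge2$.

Absorbing-state transitions are familiar from simulations of imitation dynamics [8]. Rigorous results for lattice games include the rule $b/c>k$ under weak selection [9] and the analysis of individual best response [10]. Neither covers coalitions. The closest particle systems are those in which reproduction needs two parents [11,12], where survival proofs use monotonicity or comparison with a monotone process.

Our process presents two further obstacles. First, an additional cooperator can deprive a defector of her only partner. Second, a lone defector cannot switch until a neighbour also defects, so defects are not repaired quickly even when $p$ is close to one. We show instead that a small group of cooperators can reach a distant target in bounded time, with a probability that does not deteriorate with the distance, provided that collaboration is frequent enough for that distance. This estimate feeds a block construction in the sense of Bramson and Durrett [13].

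## II. Collaboration lattice model

Each site of $\mathbb Z^d$ holds a cooperator (C) or a defector (D), who uses that action against all $k=2d$ neighbours and receives the sum of the payoffs. A cooperator earns $R$ against C and $S$ against D. A defector earns $T$ against C and $P$ against D. We assume only that $T>R>P>S$.

Fix $p\in(0,1)$. Each individual revises at rate one, following the rule of Ref. [7]:

1. With probability $p$ she pairs with a uniformly chosen neighbour. The two adopt a joint action that is at least as good for both and strictly better for one, if such an action exists.
2. With probability $1-p$ she plays her best response, which is D.

The infinite collaboration ring is the case $d=1$ and $(T,R,P,S)=(b,b-c,0,-c)$.

We use the standard graphical construction [14]. Each site carries Poisson *reset marks* at rate $1-p$, which set it to D. Each edge carries Poisson *pair marks* at rate $p/d$, at which its endpoints revise jointly.

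Cooperation *dies out* if the probability that a site cooperates at time $t$ decays exponentially, uniformly in the site and the initial configuration. The *critical propensity* $p_c$ is the infimum of the values of $p$ admitting a stationary distribution other than the all-defector state. We put $p_c=1$ if there are none.

## III. Analysis and results

### A. Microscopic transitions

A mixed pair never moves, because every alternative hurts its defector. A DD or CC pair never becomes mixed, because the member who ends up cooperating would lose. Only DD$\to$CC and CC$\to$DD remain.

If $n$ of a member's other $k-1$ neighbours cooperate, her gain from DD$\to$CC is
$$
\Delta_n=(R-P)-n(T-R)-(k-1-n)(P-S). \tag{1}
$$
Her gain from CC$\to$DD is $-\Delta_n$. In the donation game, $\Delta_n=b-kc$ for every $n$.

### B. Phase diagram

**Theorem 1.** *Let $d\ge2$ and $\Delta_0<0<\Delta_1$, that is,*
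$$
(T-R)+(k-2)(P-S)<R-P<(k-1)(P-S). \tag{2}
$$

*(a) If $p<1/(4d-1)$, cooperation dies out, and every finite population of cooperators disappears almost surely.*

*(b) There is $p_d<1$, depending only on $d$, such that the following hold for every $p\in[p_d,1)$.*

- *If sites initially cooperate independently with a common probability of at least $1/2$, the density of cooperators is bounded away from zero for all time.*
- *There is a translation-invariant stationary distribution with a positive density of cooperators.*
- *From any configuration containing two adjacent cooperators, there is a positive probability that cooperators are present at all times.*

*In particular, $1/(4d-1)\le p_c<1$.*

For example, $(T,R,P,S)=(15,14,4,0)$ satisfies Eq. (2) on the square lattice.

**Theorem 2.** *Let $d\ge1$ and $p\in(0,1)$.*

*(a) If $\Delta_0>0$, the probability that a site cooperates at time $t\ge1$ is bounded away from zero, whatever the initial configuration.*

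*(b) If $\Delta_0<0$ and $\Delta_{d-1}<0$, cooperation dies out.*

*(c) If $\Delta_0<0$, and either $\Delta_1<0$ or $d=1$, every finite population of cooperators disappears almost surely.*

For $d\le2$, the two theorems cover every prisoner's dilemma with $\Delta_0\neq0$ and $\Delta_1\ne0$:

| Payoffs | Line ($k=2$) | Square lattice ($k=4$) |
|---|---|---|
| $\Delta_0>0$ | $p_c=0$ | $p_c=0$ |
| $\Delta_0<0<\Delta_1$ | $p_c=1$ | $1/7\le p_c<1$ |
| $\Delta_0<0,\ \Delta_1<0$ | $p_c=1$ | $p_c=1$ |

They also give an invasion rule for every $d\ge2$. Suppose that $\Delta_0<0$, so that universal defection is absorbing, and that $\Delta_1\neq0$. Then a finite population of cooperators can survive for some $p<1$ if and only if
$$
R-P>(T-R)+(k-2)(P-S). \tag{3}
$$

### C. Spontaneous and absorbing regimes

*Proof of Theorem 2.* (a) Fix an edge and consider its endpoints and their neighbours. With a fixed positive probability, each of these sites is reset during $[t-1,t]$, the edge then receives a pair mark, and no other mark touches these sites. Both endpoints then cooperate at time $t$.

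(b) Since $\Delta_n$ is affine in $n$, it is negative for $0\le n\le d-1$. We claim that a cube of $3^d$ defectors defects forever. Its corners have $d$ neighbours outside it, and its other sites have at most $d-1$.

Consider a first switch to C in the cube. If one partner is outside, the member inside has at most $d-1$ cooperating neighbours. If both are inside, one is not a corner and has at most $d-1$ cooperating neighbours. In either case a member refuses, which proves the claim.

In each unit of time, independently and with a fixed positive probability, every site of a given cube is reset and no pair mark touches it. Exponential decay follows.

(c) Take a rectangular box containing the initial cooperators. A site outside it has at most one neighbour inside, so if $\Delta_0,\Delta_1<0$ there is no first switch to C outside the box. If $d=1$, the outer member of a pair leaving the box has no cooperating neighbour, so $\Delta_0<0$ suffices. The process is thus a finite Markov chain, and resets make the absorbing state accessible from every state. ∎

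The geometric arguments in (b) and (c) are of a kind familiar from bootstrap percolation and sexual reproduction models [10,11].

*Proof of Theorem 1(a).* Let $u_x(t)$ be the probability that $x$ cooperates. A switch to C requires a cooperating neighbour, which leaves at most $2d-1$ possible partners. Hence
$$
\dot u_x\le-(1-p)u_x+\frac pd(2d-1)\sum_{y\sim x}u_y .
$$
So $\sup_xu_x$, and $\sum_xu_x$ when finite, decay at rate at least $1-(4d-1)p$. ∎

## IV. The active phase

We now prove Theorem 1(b). Rescale time so that resets have rate $1$ and pair marks have rate $\lambda=p/[d(1-p)]$. We must treat all sufficiently large $\lambda$, and we assume $\lambda\ge1$.

Under Eq. (2), $\Delta_n>0$ for every $n\ge1$. A pair mark therefore has exactly two possible effects:

- DD$\to$CC occurs if each member has a cooperating neighbour, called a *supporter*. We say that both sites are *born*.
- CC$\to$DD occurs if neither member has another cooperating neighbour.

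A pair mark *reads* its endpoints and their neighbours, a set of diameter three.

A *trio* is a connected set of three cooperators. Pair marks cannot destroy a trio. Every newborn site forms a trio with its partner and a supporter.

We write $|x|$ for the $\ell^1$ norm, $B(x,r)=\{y:|y-x|\le r\}$ for a *diamond*, and $B_r=B(0,r)$.

### A. Controlled boxes

We need estimates that hold whatever happens outside a given cube $\Lambda$. The *rim* of $\Lambda$ consists of its sites within distance three of the complement. The *core* consists of its sites at distance at least five from the complement. The *inner marks* are the resets in $\Lambda$ and the pair marks that read only sites of $\Lambda$. Within $\Lambda$, any other mark can read or change only the rim.

A *controlled box* evolves by its inner marks, except that a *controller* inspects and overwrites the rim at finitely many prescribed times. Its choices may be any function of the rim states that it has inspected so far.

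Estimates for controlled boxes will be uniform in the controller and in the initial configuration, subject to the stated hypotheses. By the strong Markov property of the marks, they also apply conditionally at stopping times. A trio disjoint from the rim can still be destroyed only by a reset.

The box is *quiet* if no pair mark on an edge meeting the core would change the configuration.

**Lemma 1.** *With probability at least $1-4|\Lambda|^2/\lambda$, the box becomes quiet by time $1/|\Lambda|$ and before the first reset in $\Lambda$.*

*Proof.* A newborn core site belongs to a trio disjoint from the rim. Before the first reset, therefore, each core site changes at most twice. While the box is not quiet, changes in the core occur at rate at least $\lambda$. Thus the time $\tau$ until the box is quiet or a reset occurs satisfies $\mathbb E\tau\le2|\Lambda|/\lambda$.

The probability that a reset comes first is $|\Lambda|\,\mathbb E\tau$. Markov's inequality gives the same bound for $\mathbb P(\tau>1/|\Lambda|)$. ∎

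**Lemma 2.** *There is $\kappa=\kappa(d)\in(0,1)$ with the following property. Suppose that $u$ and one of its neighbours cooperate, and that $B(u,2)$ lies in the core. Let $y$ be any neighbour of $u$. With probability at least $\kappa$, there is a time in $[0,2]$ at which $y$ and one of its neighbours cooperate.*

*Proof.* Let $u'$ be the cooperating neighbour and $f$ a lattice unit vector perpendicular to $u'-u$. We first show that the square $\{u,u',u+f,u'+f\}$ becomes fully cooperative within time one, with probability bounded below in terms of $d$.

If $u+f$ and $u'+f$ both defect, require that the first mark touching the square be on the edge between them, and that it arrive within time $1/2$. This has probability at least $(1-e^{-1/2})/(8d+4)$.

If exactly one of them cooperates, require that it receive a reset within time $1/2$ while $u$ and $u'$ receive none. This has probability $e^{-1}(1-e^{-1/2})$. The square contains a trio, so its first change is either that reset or the birth of the fourth site. We then reach the previous case, or are done.

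If $y-u$ is perpendicular to $u'-u$, take $f=y-u$. Otherwise, first complete any such square, which is possible because $d\ge2$. This gives $u$ a cooperating neighbour in a direction perpendicular to $y-u$, and we repeat the step. ∎

### B. Growth rarely stalls in an empty diamond

Fix an integer $\ell\ge8d$. Suppose that $B(x,\ell+2)$ lies in the core and that $B(x,\ell)$ initially contains no cooperator. Let $\sigma_x$ be the first time it contains one, and let $q_x$ be the first quiet time from $\sigma_x$ onwards.

We say that $x$ *stalls* if $\sigma_x<\infty$, no reset occurs in $\Lambda$ during $[\sigma_x,q_x]$, and $B(x,\ell/2)$ contains no cooperator at time $q_x$. A set of centres is *separated* if its pairwise distances exceed $2\ell+2$.

**Lemma 3.** *For any separated set $A$ of such centres,*
$$
\mathbb P(\text{every }x\in A\text{ stalls})\le\gamma_\ell^{|A|},\qquad 
\gamma_\ell=\ell\Big(1-\frac1{2d}\Big)^{\ell/(4d)} .
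$$

*Proof.* We first describe a stall, taking $x=0$. Every site born in $B_\ell$ during $[\sigma_0,q_0]$ still cooperates at time $q_0$, as do its partner and supporter. Let $r\in(\ell/2,\ell]$ be the smallest norm of a cooperator at that time. Then no cooperator has appeared in $B_{r-1}$ up to time $q_0$.

Choose a cooperator $v_0$ of norm $r$. One of its coordinates has absolute value $m\ge r/d$. Let $f$ be the unit vector along that coordinate pointing away from the origin. We construct cooperators $v_1,\dots,v_m$ of norm $r$, reducing the absolute value of this coordinate by one at each step.

Given $v_j$ with $j<m$, the site $w_j=v_j-f$ has norm $r-1$ and so defects. The partner and supporter of $v_j$ are distinct cooperating neighbours, and both have norm $r+1$. One of them is therefore $v_j+g$ with $g\ne\pm f$. Put $v_{j+1}=w_j+g$. This site has norm $r$ and is adjacent to both $w_j$ and $v_j+g$. If it defected, the pair $\{w_j,v_{j+1}\}$ could be born, with supporters $v_j$ and $v_j+g$. Since the box is quiet, $v_{j+1}$ cooperates.

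Call a defector $v$ of norm $r$ *contested* if it has a cooperating neighbour and some neighbour $w$ of $v$ of norm $r-1$ also has one. The sites $v_j$ and $v_{j+1}$ are not born simultaneously, and both are adjacent to $w_j$. The later one is thus contested just before its birth. Taking disjoint consecutive pairs, we see that a stall requires at least $m/2\ge\ell/(4d)$ births of contested sites before any cooperator appears in $B_{r-1}$.

Now fix $r$, let $X_t$ count births of contested sites, and put $\theta=2d/(2d-1)$. Define
$$
Z_t=\theta^{X_t}\,\mathbf 1\{\text{no cooperator has appeared in }B_{r-1}\text{ by time }t\}.
$$
Suppose that $Z_t>0$ and that $\nu$ sites are contested. A mark on any of their edges $\{v,w\}$ sends $Z$ to zero, so this happens at rate at least $\lambda\nu$. Multiplication by $\theta$ happens at rate at most $(2d-1)\lambda\nu$. Since $(2d-1)(\theta-1)=1$, the process $Z$ is a nonnegative supermartingale. Stop it when $X_t\ge\ell/(4d)$.

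For separated centres, each with a prescribed radius $r$, these stopped processes have no common jumps. Their product is a supermartingale starting at one. If all the centres stall at the prescribed radii, its final value is at least $\theta^{|A|\ell/(4d)}$. Markov's inequality and a sum over at most $\ell^{|A|}$ choices of radii complete the proof. ∎

### C. Reaching a distant target

The essential feature of the next estimate is that its three constants do not depend on the distance $W$.

**Proposition 1.** *There are $r_0,t_1,\alpha>0$, depending only on $d$, such that the following holds for every cube $\Lambda$ and all $\lambda\ge\lambda_0(|\Lambda|,d)$. Suppose that $B(o,W+10)$ lies in the core and that a trio initially meets $B(o,W)$. With probability at least $\alpha$, some trio meets $B(o,r_0)$ by time $t_1$.*

*Proof.* Take $o=0$ and $r_0=2\ell+4$. We choose $\ell$ and a waiting time $t_0$ in Step 3.

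By Lemma 1, for large $\lambda$ the box becomes quiet within time one, with the trio intact, with probability at least $1/2$. Restart the clock at that moment.

*Step 1: protecting the leading trio.* Let $\rho_t$ be the smallest norm of a site that has belonged to a trio during $[0,t]$. At time zero, and whenever $\rho_t$ decreases, choose by a fixed rule a site attaining it and a trio containing that site. Call these the *leading site* and the *leading trio*.

However often the leading trio changes, resets strike it with constant intensity three. The event $G$ that none does so up to time $t_0$ therefore has probability $e^{-3t_0}$. Let $G_z$ be the part of $G$ on which the leading site at time $t_0$ is $z$. On $G_z$, the site $z$ belongs to a trio at time $t_0$.

If $|z|\le r_0$, we are done. Otherwise fix $z$ with $r=|z|>r_0$ and $\mathbb P(G_z)>0$. Note that $r\le W$.

*Step 2: the region ahead has emptied independently.* We claim that $G_z$ is independent of the resets in $B_{r-4}$ during $[0,t_0]$.

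Initially no trio meets $B_{r-1}$. A cooperator there has no cooperating neighbour, since the two would form an isolated pair, contrary to quietness. Nor can two cooperators there be at distance three, since the two defectors on a shortest path between them could be born. Thus

$(*)$ *no two cooperators of $B_{r-1}$ are at distance one or three.*

This remains true as long as no birth occurs in $B_{r-1}$. Both effects of a pair mark require two cooperators at distance one or three among the sites it reads. A pair mark that reads a site of $B_{r-4}$ reads only sites of $B_{r-1}$, so under $(*)$ it does nothing.

Take a realization in $G_z$. It has no birth in $B_{r-1}$ up to time $t_0$, because newborn sites belong to trios. Change its resets in $B_{r-4}$ arbitrarily. By induction over the marks and interventions, the two evolutions agree outside $B_{r-4}$ and neither has a birth in $B_{r-1}$. Indeed, pair marks that read $B_{r-4}$ do nothing in either evolution. All other pair marks, and the controller, see identical states.

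By $(*)$, no trio meets $B_{r-4}$ in either evolution, so the two have the same trios at all times. The changed realization therefore also lies in $G_z$, which proves the claim.

Consider centres $x$ with $B(x,\ell)\subset B_{r-4}$. Call $x$ *bad* if its diamond contains a cooperator at time $t_0$, or if it stalls with the clock started at $t_0$. Otherwise call it *good*. On $G_z$, a site of $B_{r-4}$ can cooperate at time $t_0$ only if it has received no reset. Combining the claim with Lemma 3 gives, for separated $A$,
$$
\mathbb P(\text{every }x\in A\text{ is bad}\mid G_z)\le\gamma^{|A|},
\qquad \gamma=|B_\ell|e^{-t_0}+\gamma_\ell . \tag{4}
$$

*Step 3: a chain of good diamonds.* On a shortest path from $z$ to $0$, let $y$ and $x_0$ be the sites at distances $4$ and $\ell+4$ from $z$. Then $y\in B(x_0,\ell)$ and $|x_0|=r-4-\ell\ge\ell$.

Put $n=\lceil4|x_0|/\ell\rceil$ and $h=|x_0|/(2n)$, so that $\ell/10\le h\le\ell/8$. Choose a coordinate in which $x_0$ has largest absolute value, and let $f$ be a unit vector along a different coordinate. For $0\le i,j\le n$, let $\varphi(i,j)$ be the point
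$$
\Big(1-\frac{i+j}{2n}\Big)x_0+(i-j)hf
$$
with each coordinate rounded towards zero. This map has three properties.

- We have $\varphi(0,0)=x_0$, $\varphi(n,n)=0$ and $|\varphi(i,j)|\le|x_0|$. All the corresponding diamonds thus lie in $B_{r-4}$.
- Adjacent grid points have images within distance $2h+2d\le\ell/2$.
- At most $K=K(d)$ grid points have images within distance $2\ell+2$ of a given image. Indeed, the unrounded points are then within distance $3\ell$. The chosen coordinate determines $i+j$ to within $30d$, and the $f$ coordinate then determines $i-j$ to within $30(d+1)$.

Call a grid point good or bad according to its image. By Eq. (4), any $m$ given grid points are all bad with conditional probability at most $\gamma^{m/K}$, provided that $\gamma\le1$.

Suppose that no nearest-neighbour path of good points joins $(0,0)$ to $(n,n)$. By planar duality, a self-avoiding path of bad points, with diagonal steps allowed, joins the arcs $\{i=0\}\cup\{j=n\}$ and $\{j=0\}\cup\{i=n\}$. If this path has $m$ points, it starts at distance less than $m$ from one of the two corners. The conditional probability that no good path exists is therefore at most
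$$
\sum_{m\ge1}2m\,8^m\gamma^{m/K}.
$$
Choose $\ell$, and then $t_0$, so that this sum is at most $\kappa^4/4$. Both depend only on $d$.

*Step 4: crossing the chain.* By four applications of Lemma 2, the site $y$ cooperates at some time in $[t_0,t_0+8]$ with conditional probability at least $\kappa^4$.

Apply Lemma 1 at each finite entry time $\sigma_x$. Outside an event of conditional probability at most $4|\Lambda|^3/\lambda$, every such $x$ has $q_x\le\sigma_x+1/|\Lambda|$ with no intervening reset. For large $\lambda$, this exceptional probability is at most $\kappa^4/4$.

With conditional probability at least $\kappa^4/2$, both of these conclusions hold and a good path exists. Then $\sigma_{x_0}\le t_0+8$. Let $x$ and $x'$ be consecutive centres on the path, with $\sigma_x<\infty$. Since $x$ does not stall, $B(x,\ell/2)\subset B(x',\ell)$ contains a cooperator at time $q_x$. Hence $\sigma_{x'}\le\sigma_x+1/|\Lambda|$.

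After erasing loops there are at most $|\Lambda|$ centres, so $\sigma_0\le t_0+9$. The site then born in $B_\ell$ belongs to a trio. Summing over $z$ proves the proposition with $t_1=t_0+10$ and $\alpha=e^{-3t_0}\kappa^4/4$. ∎

### D. Block dynamics

Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors, and define
$$
Q_i=iL\mathbf e_1+[0,L)^d,\qquad \Lambda_i=iL\mathbf e_1+[-5dL,5dL]^d .
$$
Call $Q_i$ *occupied* if it contains $M$ disjoint trios.

**Proposition 2.** *For every $\varepsilon>0$ there are $H$ and $M$ such that the following holds for all sufficiently large $L$ and all $\lambda\ge\lambda_1(L)$. In the controlled box $\Lambda_0$, if $Q_0$ is initially occupied, then with probability at least $1-\varepsilon$ both $Q_{-1}$ and $Q_1$ are occupied at time $H$.*

*Proof.* Choose an integer $J$ with $4(1-\alpha)^J\le\varepsilon/3$, and put $H=Jt_1$. Then choose $M$ and $N$ with
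$$
(1-e^{-3H})^M\le\frac\varepsilon3,\qquad 
\frac{32e^{3H}}N\le\frac\varepsilon3,\qquad 
\frac{Ne^{-3H}}4\ge M .
$$
For large $L$, each of $Q_{\pm1}$ contains $N$ disjoint diamonds of radius $r_0+2$. Call their centres *targets*. A target $o$ is *reached* at the first time $\tau_o$ when a trio meets $B(o,r_0)$.

Let $V$ be the event that one of the $M$ initial trios receives no reset during $[0,H]$. Then $\mathbb P(V^c)\le\varepsilon/3$. On $V$, the hypotheses of Proposition 1 hold for every target, with $W=(d+1)L$, at each of the times $0,t_1,\dots,(J-1)t_1$. Hence
$$
\mathbb P(V,\ \tau_o>H)\le(1-\alpha)^J .
$$
By Markov's inequality, the probability that $V$ occurs and fewer than $N/2$ targets are reached by time $H$ in one of the two cubes is at most $\varepsilon/3$.

At time $\tau_o$, select a trio meeting $B(o,r_0)$. Let $I_o(t)$ indicate that $\tau_o\le t$ and that this trio has received no reset in $(\tau_o,t]$. Then
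$$
Y_o(t)=\mathbf 1\{\tau_o\le t\}\big(e^{3(t-\tau_o)}I_o(t)-1\big)
$$
is a martingale with mean zero and variance at most $e^{3t}$. The selected trios are disjoint, so these martingales have no common jumps and are orthogonal.

By Chebyshev's inequality, $\sum_oY_o(H)\ge-N/4$ in each of the two cubes, except with probability at most $32e^{3H}/N\le\varepsilon/3$. Outside the three exceptional events, each cube has $e^{3H}\sum_oI_o(H)\ge N/2-N/4$. It therefore contains at least $M$ disjoint trios. ∎

*Proof of Theorem 1(b).* Fix a small $\varepsilon$. Take $L\ge3M$ large enough for Proposition 2, and so large that independent initial actions of density at least $1/2$ leave $Q_0$ unoccupied with probability at most $\varepsilon$. Let $\lambda\ge\lambda_1(L)$.

Consider the process on the whole lattice. For $j\ge0$ and $i+j$ even, call $(i,j)$ *closed* if $Q_i$ is occupied at time $jH$ but one of $Q_{i\pm1}$ is unoccupied at time $(j+1)H$. Otherwise call it *open*. Occupation propagates along open paths with steps $(i,j)\to(i\pm1,j+1)$.

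Cubes $\Lambda_i$ whose indices differ by at least $11d$ are at distance greater than three. Lemma 4 in the Appendix shows that their failure bounds multiply. At each level $j$, keep the most frequent residue class of $i$ modulo $11d$, and condition successively at the times $jH$. This shows that any $m$ given points are all closed with probability at most $\varepsilon^{m/(11d)}$.

For the random initial condition, also close $(i,0)$ if $Q_i$ is initially unoccupied. The bound then holds with $2\varepsilon$ in place of $\varepsilon$.

We use the standard contour estimate for oriented percolation [15, Sec. 10]. There is an absolute $\delta>0$ such that, if any $m$ given points are all closed with probability at most $\delta^m$, an infinite open path starts at the origin with probability at least $1/2$. Applied with the direction reversed, the same estimate shows that, for every even $j$, an open path joins level zero to $(0,j)$ with probability at least $1/2$. We take $\varepsilon$ so that $(2\varepsilon)^{1/(11d)}\le\delta$. This fixes $p_d$.

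From the random initial condition, $Q_0$ is thus occupied at time $jH$ with probability at least $1/2$ for every even $j$. A given trio lasts a further time $2H$ with probability $e^{-6H}$. By translation invariance, the density of cooperators is at least $e^{-6H}/(2L^d)$ at all times.

The process is Feller, so any weak limit point of its time-averaged distributions is stationary [14]. Such a limit is translation invariant and obeys the same density bound.

Finally, suppose that two adjacent sites cooperate, say $0$ and $\mathbf e_2$. Consider the ladder with rungs $\{m\mathbf e_1,m\mathbf e_1+\mathbf e_2\}$, $0\le m<L$. With positive probability, during one unit of time its other sites are reset, the rungs $1,\dots,L-1$ then receive pair marks in order, and no other mark touches it. The whole ladder then cooperates, so $Q_0$ is occupied. From that state, cooperators survive forever with probability at least $1/2$. ∎

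## V. Discussion

Pairwise collaboration can sustain cooperation in two ways. When $\Delta_0>0$, two defectors gain by cooperating even among defectors, and any positive propensity suffices. This is the mechanism of Ref. [7].

When $\Delta_0<0<\Delta_1$, each new cooperator needs an existing one nearby. Cooperation is then a collective effect, which requires both $d\ge2$ and sufficiently frequent collaboration. Since $\Delta_1-\Delta_0=(P-S)-(T-R)$, this regime can occur only when cooperating costs more against a defector than against a cooperator. It cannot be seen in the donation game or on the ring.

Several questions remain. Our bound $p_d$ is very close to one, and we have not shown that survival is monotone in $p$. The location, uniqueness and order of the transition are therefore undetermined. For $d\ge3$ and $\Delta_0<\Delta_1<0\le\Delta_{d-1}$, finite populations of cooperators disappear, but we do not decide whether a positive density can persist. We have also left aside the ties $\Delta_0=0$ and $\Delta_1=0$, and coalitions of more than two.

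## Appendix: Decoupling distant boxes

Influence can cross many blocks during time $H$ when $\lambda$ is large, so block events need not be independent. The following lemma takes the place of independence.

**Lemma 4.** *Fix an initial configuration and cubes $\Lambda^1,\dots,\Lambda^m$ at mutual distances greater than three. Let $E_i$ be a set of configurations in $\Lambda^i$. Suppose that, under every controller, the controlled box $\Lambda^i$ lies in $E_i$ at time $H$ with probability at most $\varepsilon$. Then, for the process on $\mathbb Z^d$, all $m$ events occur with probability at most $\varepsilon^m$.*

*Proof.* Condition on all marks that are not inner for any of the cubes. Finitely many of those in $[0,H]$ read a site of some cube, and each reads only one cube. Call these marks *rounds*.

A round observes the rim state $s$ of its cube and replaces it by a state $a$. The exterior evolves only through the conditioned marks and these observations. Hence $a$ is a function of the observations made so far in all the cubes.

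Let $h$ be a sequence of pairs $(s,a)$ for an initial segment of the rounds of cube $i$. Run that cube alone, using the replacements in $h$ and some controller for the remaining rounds. Consider the probability that the observations in $h$ appear and the final configuration lies in $E_i$. Let $w_i(h)$ be its maximum over the finitely many such controllers.

Replacements following different observations can be chosen separately. Therefore, whenever a round remains,
$$
w_i(h)=\sum_s\max_a w_i(h,s,a). \tag{A1}
$$
By hypothesis, $w_i(\varnothing)\le\varepsilon$.

A complete list of observations in the joint process determines all the replacements, and hence a complete sequence $h_i$ for each cube. The inner marks of different cubes are independent. The probability that this list appears and all $m$ events occur is therefore $\prod_iw_i(h_i)$.

Sum over the observations from the last round back to the first, using Eq. (A1) at each round. The total is at most $\prod_iw_i(\varnothing)\le\varepsilon^m$. Averaging over the conditioned marks completes the proof. ∎
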